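# Revealing a Random Day: A Short Proof of the General Leasing Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the edges of a network can be leased for $k$ different durations, and that a known set of terminals must be connected on each day. How should the leases be chosen? Anthony and Gupta showed that this problem, like the leasing version of other subadditive problems, reduces to $k$-stage stochastic optimization with recourse. We give a short, self-contained proof: draw a random day, reveal it in $k$ steps, and compare the resulting instance directly with an arbitrary leasing solution. Neither the leasing instance nor its solutions are put in a normal form. The proof applies to offline leasing with arbitrary nonnegative lease costs, for subadditive problems in which extra elements or fewer clients never destroy feasibility. It loses a factor of 3, where the original loses 4.

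**Keywords:** Approximation algorithms, leasing, multistage stochastic optimization.

## 1 Introduction

A long lease is usually cheap per day, but it must be paid for even on days when it is idle. A short lease is dearer, but can be fitted to the demand. The following problem is a typical instance of this trade-off.

> In Steiner Tree Leasing, the input is a rooted graph, a terminal set $D_t$ for every day $t$, and $k$ types of leases, each with a length and a cost. A lease of any type can be started on any edge on any day. We seek a cheapest collection of leases such that, on every day $t$, the edges under lease join $D_t$ to the root.

Multistage stochastic optimization has a similar trade-off: early purchases are cheap, while late purchases are better informed. The General Leasing Theorem of Anthony and Gupta [1, Theorems 1 and 4] turns this similarity into a reduction. The purpose of this paper is to simplify its proof.

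### 1.1 Results and Techniques

We call a problem *monotone* if a solution stays feasible when elements are added or clients are removed. Formal definitions are in Section 2.

**Theorem 1 (General Leasing Theorem).** *Let $\Pi$ be a monotone subadditive problem. The offline leasing version of $\Pi$, with $k$ lease lengths and arbitrary nonnegative costs, reduces to the $k$-stage stochastic version of $\Pi$ with nondecreasing prices. An $\alpha$-approximation for the latter gives a $3\alpha$-approximation for the former. Uniform leasing instances are mapped to instances with uniform inflation.*

Monotonicity is implicit in [1], and Section 2 explains where each half of it is needed.

The proof in [1] has three parts.

1. It modifies the instance, rounding the lease lengths and discarding leases that violate economies of scale (Lemma 1 there).
2. It modifies the solution, making its leases nested (Lemma 2 there).
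3. It encodes days in mixed radix, builds a scenario tree, and matches the cost of a nested solution with that of a random walk down the tree.

Each of the first two parts costs a factor of 2.

We draw a uniformly random day, and in stage $i$ reveal a block of days that contains it. The block is between half as long and as long as the $i$-th longest lease. A stage-$i$ purchase can then be replaced by leases covering its block. Conversely, a lease can be replaced by purchases in the at most three blocks that it meets. These two remarks are the entire analysis.

There is no intermediate leasing instance, no structure lemma, and no tree to construct. Each price is defined as a minimum over the current and later stages, so prices are nondecreasing by definition and no lease has to be discarded. The proof also treats a shortest lease of more than one day, and shows how to extract an explicit leasing solution from a stochastic algorithm. In [1], the first point is assumed away and the second is deferred.

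**Related Work.** The theorem, and the idea of matching lease lengths with stages, are due to Anthony and Gupta [1]. Suppose the lengths divide one another, the shortest is one day, and longer leases are cheaper per day. Then our instance, conditioned on its first signal, is theirs up to a scaling of prices. Our contribution is the direct comparison with unrestricted solutions, together with a choice of prices that makes preprocessing unnecessary. The connection is also presented in the thesis of Koutris [6].

Nested blocks of days come from Meyerson's interval model for the parking permit problem [7], and our block sizes are a variant of his rounding. Coester and Turoczy [2] observe that essentially all earlier work on that problem passes through this model, and they avoid it in the online setting by primal-dual methods. Covering a lease by three consecutive intervals is an elementary device. It appears in a different role in the facility leasing algorithm of Nagarajan and Williamson [8]. The subadditive and multistage models are those of [3,4,9]. Our proof uses no result from any of these papers.

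## 2 Models and Notation

A problem $\Pi$ has a set $U$ of *clients*, a set $X$ of *elements*, and a family $\mathsf{Sols}(D)\subseteq 2^X$ of solutions for each $D\subseteq U$, with $\emptyset\in\mathsf{Sols}(\emptyset)$. It is *subadditive* if $F\in\mathsf{Sols}(D)$ and $F'\in\mathsf{Sols}(D')$ imply $F\cup F'\in\mathsf{Sols}(D\cup D')$. It is *monotone* if

- **(M1)** every superset of a solution for $D$ is a solution for $D$, and
- **(M2)** every solution for $D$ is a solution for each subset of $D$.

Steiner Tree, Vertex Cover and Set Cover have all these properties. Property (M1) is also needed in [1], where nesting a solution keeps elements active on additional days. We use (M2) and subadditivity only when the shortest lease is longer than one day. Thus (M1) alone suffices in the case that [1] works out.

A *leasing instance* has demands $D_t\subseteq U$ for days $t=0,\dots,T-1$, and $k$ lease types with integer lengths $\ell_1\ge\dots\ge\ell_k\ge1$. (Unlike [1], we list the longest first, so that types and stages share an index.) A type-$i$ lease on $e\in X$ may start on any day, costs $c_i(e)\ge0$, and keeps $e$ active for $\ell_i$ consecutive days. A collection of leases is *feasible* if, for every $t$, the set $F_t$ of elements active on day $t$ lies in $\mathsf{Sols}(D_t)$. Its cost is the sum of the costs of its leases.

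**Definition 1 (Uniformity).** *A leasing instance is* uniform *if its costs have the form $c_i(e)=w_e\,c_i$ with $w_e\ge 0$.*

The uniform instances of [1] are those with $w_e=1$ for all $e$.

**Stochastic Optimization.** A *$k$-stage instance* has a known distribution over signals $s_1,\dots,s_k$, which together determine a demand $D$. In stage $i$, a *policy* has seen $s_1,\dots,s_i$ and buys a set $Y_i\subseteq X$, paying a price $p_i(e)$ for each $e\in Y_i$. It must ensure that $Y_1\cup\dots\cup Y_k\in\mathsf{Sols}(D)$, and the objective is its expected cost. A policy may toss coins, independently of the signals. The instance has *uniform inflation* if $p_i(e)=w_e\,p_i$, so that all prices change by the same factor from one stage to the next.

Some algorithms expect no signal before the first purchase. Such an algorithm can be run once for each value of $s_1$, on the conditional instance. This preserves its approximation ratio, since both the cost and the optimum are averages over $s_1$.

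## 3 Algorithms for Leasing Problems

### 3.1 The Reduction to $k$ Stages

We prove the following quantitative form of Theorem 1.

**Theorem 2 (Reduction to $k$ Stages).** *Let $\Pi$ be monotone and subadditive. Given a leasing instance of $\Pi$, one can pad its horizon with fewer than $\ell_1$ empty days, to a total of $T$ days, and construct a $k$-stage instance of $\Pi$ with the following properties.*

**(a)** *A policy of expected cost $z$ yields a feasible leasing solution of expected cost at most $Tz$.*

**(b)** *A feasible leasing solution of cost $C$ yields a policy of expected cost at most $3C/T$.*

**(c)** *Prices are nondecreasing from stage to stage, and inflation is uniform if the leasing instance is uniform.*

*The construction and the conversion in (a) take $T$ runs of the policy, plus time polynomial in the input size and $\ell_1$.*

**Proof.** Let $b_k=\ell_k$. For $i=k-1,\dots,1$, let $b_i$ be the largest multiple of $b_{i+1}$ that is at most $\ell_i$. Since $b_{i+1}\le\ell_i$, we have $b_{i+1}\le b_i\le\ell_i<b_i+b_{i+1}$. Hence, for all $i$,

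$$b_i\le \ell_i<2b_i. \tag{1}$$

Append days with empty demand until $b_1$ divides $T$. For each $i$, cut the horizon into consecutive *$i$-blocks* of $b_i$ days, and let $B_i(t)$ be the $i$-block containing day $t$. Every $i$-block is a union of $j$-blocks whenever $j\ge i$.

**The Stochastic Instance.** Draw a day $\tau$ uniformly at random. The signals, the demand and the prices are

$$s_i=B_i(\tau),\qquad D=\bigcup_{t\in B_k(\tau)}D_t,\qquad p_i(e)=\min_{j\ge i}\frac{c_j(e)}{b_j}. \tag{2}$$

The minimum is over fewer terms as $i$ grows, and a factor $w_e$ can be pulled out of it. This proves (c).

**From Policies to Leases.** Fix the coins of the policy, if it has any. Since $s_i$ determines the earlier signals, the stage-$i$ purchase is a function $Y_i(B)$ of the revealed $i$-block $B$. Running the policy with these coins on each value of $\tau$ lists all these sets. Each $i$-block is revealed with probability $b_i/T$, so $T$ times the expected cost is

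$$\sum_{i=1}^k\ \sum_{i\text{-blocks }B}\ \sum_{e\in Y_i(B)} b_i\,p_i(e). \tag{3}$$

For each term of (3), let $j\ge i$ attain the minimum in $p_i(e)$, and start a type-$j$ lease on $e$ at the beginning of each $j$-block in $B$. These leases cost $(b_i/b_j)\,c_j(e)=b_i\,p_i(e)$, so the total cost is at most (3). They keep $e$ active throughout $B$, because $\ell_j\ge b_j$.

Therefore $F_t$ contains everything that the policy buys when $\tau=t$. Those purchases form a solution for a demand containing $D_t$, so $F_t\in\mathsf{Sols}(D_t)$ by monotonicity. Averaging over the coins proves (a).

**From Leases to Policies.** Given a feasible leasing solution, let the policy buy in stage $i$ every element that has a type-$i$ lease meeting $B_i(\tau)$. A lease that is active on some day of $B_k(\tau)$ meets every $B_i(\tau)$. So the policy buys all of $\bigcup_{t\in B_k(\tau)}F_t$, and it is feasible by subadditivity and (M1).

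A type-$i$ lease meets at most three $i$-blocks: otherwise it would contain two whole blocks, contradicting (1). Such a lease on $e$ thus triggers a purchase with probability at most $3b_i/T$, at a price of at most $c_i(e)/b_i$. It contributes at most $3c_i(e)/T$ to the expected cost, and summing over the leases proves (b). ∎

Theorem 1 follows. By (b), an $\alpha$-approximate policy has expected cost at most $3\alpha\,\mathsf{OPT}/T$, where $\mathsf{OPT}$ is the leasing optimum. By (a), it yields a leasing solution of expected cost at most $3\alpha\,\mathsf{OPT}$. Lengths that exceed the number of days can first be truncated to that number, so the reduction runs in polynomial time.

### 3.2 Leasing Algorithms from the Reduction

Every stochastic guarantee used in [1] now transfers with a factor of 3 in place of 4, subject to the running time of the stochastic algorithm. For example, the ratio $2k$ quoted in [1, Section 4.2] for stochastic Steiner tree with uniform inflation [4,5] gives $6k$ for uniform Steiner Tree Leasing, in place of $8k$. The remarks below are not needed for Theorem 1.

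**Inflation.** The running time of sampling-based algorithms can depend on the total inflation $p_k(e)/p_1(e)$. By (1) and (2), $p_k(e)=c_k(e)/\ell_k$ and $p_1(e)\ge\min_j c_j(e)/\ell_j$. So the total inflation is at most the ratio of the daily rate of the shortest lease to the best daily rate, as in [1].

**The Constant.** If the lengths divide one another, then $b_i=\ell_i$. A type-$i$ lease then meets at most two $i$-blocks, and the factor improves to 2.

In general, the 3 in (b) is tight for this construction. Take one element, needed on days $2,\dots,6$ out of $T=9$, and leases of lengths $5,3,1$ that cost 1 each. Then $\mathsf{OPT}=1$, the block sizes are $3,3,1$, and every term of (3) equals 1. Each of the three 1-blocks contains a day with demand, so (3) is at least 3.

**Variants of the Model.** Anthony and Gupta also use their reduction in three slightly richer settings, with a one-day lease available. When $\ell_k=1$, the demand in (2) is $D_\tau$, and each of our two conversions can only enlarge what is held on day $\tau$. The same proof therefore covers all three settings.

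- *Service costs, as in facility location.* Suppose day $t$ incurs an additional cost $f(F_t,D_t)\ge0$, which is nonincreasing in $F_t$ and zero for empty demand. Charge the policy $f(Y_1\cup\dots\cup Y_k,D_\tau)$ in the last stage. In expectation this is $1/T$ times a sum over days, and neither conversion increases any summand.

- *Bandwidth, as in buy-at-bulk.* Suppose the capacities of several leases add up, and $D_t$ is a traffic matrix. Read sets of elements as multisets and their unions as sums. In (b), buy one copy for each lease that meets the block.

- *Random demands* [1, footnote 5]. Suppose $D_t$ is drawn from a known distribution $\pi_t$. Leases of types $i<k$ are fixed in advance, and the one-day leases of day $t$ are chosen after seeing $D_t$. Let the last signal be $(\tau,D)$ with $D$ drawn from $\pi_\tau$. Stage-$k$ purchases on signal $(t,D)$ correspond, at the same price, to the one-day leases taken on day $t$ when $D_t=D$. Both bounds then hold in expectation.

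## 4 Conclusions

For monotone subadditive problems, the General Leasing Theorem comes down to one observation: a lease meets at most three blocks of its own scale, and each such block fits inside one lease. The factor 3 is tight for the instance constructed here. We do not know whether another reduction, valid for all such problems, can preserve the approximation ratio exactly.
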